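\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\se}{\widehat{\sigma}_{\textnormal{CRV}}}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Clustering by a Discrete Running Variable:\\
A Short Proof of the Koles\'ar--Rothe Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the result of \citet{kr18} on standard errors clustered by the
running variable in a regression discontinuity design, and give a shorter proof
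for both a fixed and an increasing number of support points. We treat the
standard error as the norm of a vector of cell sums. The triangle inequality
then removes the estimation error, and a single leave-one-out bound replaces the
six variance calculations of the original argument. We also show that the
original statements need a nondegeneracy condition, and supply one whose order
is sharp.
\end{abstract}

\section{Introduction}

In a regression discontinuity design, the treatment effect is commonly estimated
by fitting a polynomial on each side of a cutoff. For discrete running
variables, \citet{lc08} proposed to account for the approximation error of this
fit by treating each support point as a cluster in the variance formula of
\citet{lz86}. \citet[][henceforth KR]{kr18} determined what this standard error,
clustered by the running variable (CRV), measures under independent sampling.
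Their result has two parts.\footnote{These are Theorems 1 and 2 in Appendix A of
arXiv:1606.04086. All our references to statements and proofs in KR are to that
text.} If the estimation window contains a fixed number of support points, the
variance estimator behaves like a sum of squared normal variables. If each
support point has a vanishing share of the window, it behaves like the usual
sandwich variance plus a term in the squared specification errors.

KR prove the first part by a central limit argument. For the second part, which
takes most of the work, they expand the variance estimator into three terms.
They split the leading term into six sums, compute the mean of each and bound
its variance, and then control the remaining square and cross terms.

In this paper, we give a proof that avoids these expansions. It has two
ingredients. First, the standard error is the Euclidean norm of a vector with
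one entry per support point. Estimated quantities can therefore be replaced by
population ones using the triangle inequality, and no cross terms arise. Second,
deleting an observation changes only one cell sum. This reduces the variance
calculation to the difference of two squares. For a fixed number of support
points we use the central limit theorem, as KR do. For an increasing number, we
prove every step from elementary inequalities, and obtain an error rate as well.

The statements themselves need one correction. KR express both approximations
with a relative error $1+o_P(1)$, and in that form they can fail under KR's
assumptions, for example when the outcome variance tends to zero. We therefore
give each theorem in two forms. The first has an additive error and requires
nothing beyond KR's assumptions. The second is KR's conclusion, under a
condition that the approximating quantity is not too small. Two counterexamples
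show that the order of this condition cannot be improved.

The decomposition of the residuals from which we start is the one in KR's Lemma
1, and we rederive it. The leave-one-out inequality is due to \citet{es81} and
\citet{steele86}. Applying it to norms and quadratic forms is a standard
technique \citep[e.g.][]{blm13,ek11}, and our contribution is to combine it with
the reduction described above. Related results on clustered standard errors
include the random limits for few clusters in \citet{hansen07}, the consistency
theorems of \citet{hl19}, the results on conservativeness in \citet{aaiw23} and
\citet{dlzz26}, and the analysis of discontinuity designs with clustered samples
in \citet{nor26}. These concern other sampling schemes or impose other
restrictions on cluster sizes, and we use none of them. The only earlier proof
of KR's result that we know of is their own.

Section~\ref{sec:framework} sets out the model, Section~\ref{sec:results} states
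the theorems, and Section~\ref{sec:conclusions} concludes.
Appendix~\ref{app:proofs} contains the complete proofs.
Appendix~\ref{app:conditions}, on which the proofs do not depend, examines the
nondegeneracy conditions.

\section{Econometric Framework}\label{sec:framework}

We first describe the setting of KR, and then introduce the vector on which the
argument is based.

\subsection{Model and estimator}

For each $N$, we observe $N$ independent draws $(Y_i,X_i)$ from a distribution
under which $X_i$ has finite support. This distribution and the nonrandom
bandwidth $h$ may depend on $N$, which the notation suppresses. Let
$x_1,\dots,x_{G_h}$ be the support points in $[-h,h]$. The indices $g$ and $j$
always range over these points, which we also call cells. Put
\[
\pi_g=P(X_i=x_g),\qquad \pi=\sum_g\pi_g,\qquad f_g=\pi_g/\pi,\qquad n=N\pi .
\]
Thus $n$ is the expectation of the number $N_h$ of observations in the window.
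For a fixed integer $p\ge0$, let
\[
m(x)=(\ind{x\ge0},1,x,\dots,x^p,\ind{x\ge0}x,\dots,\ind{x\ge0}x^p)',
\]
and write $m_g=m(x_g)$, $M_i=\ind{|X_i|\le h}m(X_i)$, $Q_g=f_gm_gm_g'$ and
$Q=\sum_gQ_g$.

The population regression has coefficient $\theta_h=Q^{-1}\E(M_iY_i)/\pi$ and
error $u_i=Y_i-m(X_i)'\theta_h$. Let $\delta_g$ and $\sigma_g^2$ be the mean and
variance of $u_i$ given $X_i=x_g$, so that $\delta_g$ is the specification
error, and let $\Omega=\sum_g(\sigma_g^2+\delta_g^2)Q_g$. The normal equations
are
\begin{equation}\label{eq:normal}
\sum_g f_g\delta_gm_g=0 .
\end{equation}

Let $\widehat\theta$ be the least squares coefficient of $Y_i$ on $M_i$, with
residuals $\widehat u_i$, and let $\widehat Q=N_h^{-1}\sum_iM_iM_i'$. The
estimated treatment effect is $e_1'\widehat\theta$, where $e_1=(1,0,\dots,0)'$.
Its CRV standard error is $\se/\sqrt{N_h}$, with
\begin{equation}\label{eq:crv}
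\se^2=\frac1{N_h}\sum_g(e_1'\widehat Q^{-1}m_g)^2
\Bigl(\sum_{i:X_i=x_g}\widehat u_i\Bigr)^2 .
\end{equation}
If $\sum_iM_iM_i'$ is singular, $\se$ may be defined arbitrarily.

\begin{assumption}[Regularity conditions]\label{ass}
(i) $n\to\infty$. (ii) With $H=\diag\{m(h)\}$, the determinant of
$H^{-1}QH^{-1}$ is bounded away from zero. (iii) Both $|\delta_g|$ and
$\E[(u_i-\delta_g)^4\mid X_i=x_g]$ are bounded uniformly in $g$ and $N$.
\end{assumption}

This is KR's Assumption 2 without its requirements that certain matrices
converge.\footnote{KR write the bound on $\delta_g$ without an absolute value,
but their proofs use it as a two-sided bound.} The specification errors need not
tend to zero, and individual cells may have arbitrarily small probability.

\subsection{The vector of cell sums}

Let $\iota_i\in\mathbb R^{G_h}$ have entries $\ind{X_i=x_g}$, and collect the
normalized sums of the errors in each cell in
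\[
U=n^{-1/2}\sum_{i=1}^N u_i\iota_i .
\]
By independence, $\E U_g=\sqrt n f_g\delta_g$, and the covariance matrix $V$ of
$U$ has entries
\[
V_{gj}=\ind{g=j}f_g(\sigma_g^2+\delta_g^2)-\pi f_gf_j\delta_g\delta_j .
\]
Define weights $w_g$ and two $G_h\times G_h$ matrices by
\[
w_g=e_1'Q^{-1}m_g,\qquad D=\diag\{w_g\},\qquad
L_{gj}=\ind{g=j}-f_gm_g'Q^{-1}m_j .
\]
The matrix $L$ removes the fitted polynomial from a vector of cell sums, and
$L\,\E U=\E U$ by \eqref{eq:normal}. Finally, let
\[
\rho=\max_g f_g,\qquad \Delta=\Bigl(\sum_g f_g^2\delta_g^2\Bigr)^{1/2}.
\]
Under Assumption~\ref{ass}, $\Delta=O(\sqrt\rho)$. We write $\norm{\cdot}$ for
the Euclidean norm of a vector and the operator norm of a matrix.

\section{Theoretical Properties of the CRV Standard Error}\label{sec:results}

Lemma~\ref{lem} in Appendix~\ref{app:proofs} shows that $\se$ is close to
$\norm{DLU}$ for any number of support points. KR's two approximations result
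from replacing $U$ by a normal vector when there are few cells, and replacing
the squared norm by $\E\norm{DU}^2$ when all cells are small.

\subsection{Fixed number of support points}

Let $B\sim\mathcal N(0,V)$ and $W=DL(B+\E U)$. The entries of $W$ are the
variables that KR define,
\[
W_g=e_1'Q^{-1}m_g\Bigl(B_g-f_gm_g'Q^{-1}\sum_jm_jB_j+\sqrt n f_g\delta_g\Bigr).
\]
Put $t=(\E\norm W^2)^{1/2}$. The symbol $\stackrel d=$ means that a relation
holds under a suitable joint distribution of the sample and $B$.

\begin{theorem}\label{th:fixed}
Let Assumption~\ref{ass} hold, and let $G_h$ be fixed. Then
\begin{itemize}
\item[(a)] $\se\stackrel d=\norm W+o_P(1)+O_P(\Delta)$;
\item[(b)] if $t>0$ and $n^{-1/4}+\Delta=o(t)$, then
\begin{equation}\label{eq:kr1}
\se^2\stackrel d=(1+o_P(1))\sum_gW_g^2 .
\end{equation}
\end{itemize}
\end{theorem}

Equation \eqref{eq:kr1} is the conclusion of KR's Theorem 1. We do not need
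their assumption that $V$ converges. If $t$ is bounded away from zero, the
condition in (b) holds in each of three cases. The first is that the
specification errors tend to zero, as in KR's main text. The second is that
$t\to\infty$. The third is that the distances between the points $x_g/h$ are
bounded away from zero, as with a fixed support and bandwidth; see
Appendix~\ref{app:separated}.\footnote{With exactly $p+1$ support points on each
side, the regression is saturated and $t=0$. Then \eqref{eq:kr1} is immediate,
because both sides are zero whenever the estimator is defined.}

\subsection{Increasing number of support points}

Define $s\ge0$ by
\[
s^2=e_1'Q^{-1}\Bigl(\Omega+(N-1)\sum_gQ_g\pi_g\delta_g^2\Bigr)Q^{-1}e_1 .
\]

\begin{theorem}\label{th:many}
Let Assumption~\ref{ass} hold. Then
\begin{itemize}
\item[(a)] $\se=s+O_P(n^{-1/4}+\sqrt\rho)$;
\item[(b)] if $n^{-1/4}+\sqrt\rho=o(s)$, then
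\begin{equation}\label{eq:kr2}
\se^2=(1+o_P(1))\,s^2 .
\end{equation}
\end{itemize}
\end{theorem}

Equation \eqref{eq:kr2} is the conclusion of KR's Theorem 2, which assumes
$\rho\to0$. Under that assumption, the condition in (b) holds whenever $s$ is
bounded away from zero, and in particular whenever the sandwich variance
$e_1'Q^{-1}\Omega Q^{-1}e_1$ is. Part (a) is then stronger than \eqref{eq:kr2}:
it gives a rate, and shows that $\se-s$ vanishes even if $s$ diverges.

\begin{remark}
The conditions in the two parts (b) do not appear in KR, but they cannot be
dropped. Appendices~\ref{app:rare} and~\ref{app:merge} give designs that satisfy
all of KR's assumptions and violate \eqref{eq:kr1} or \eqref{eq:kr2}. In these
designs our conditions hold with $O$ in place of $o$. The original argument
absorbs additive errors into a factor $1+o_P(1)$, which can fail when the
approximating quantity, or an individual weight $w_g$, is close to zero.
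\end{remark}

\section{Conclusions}\label{sec:conclusions}

Up to estimation error, the CRV standard error is the norm of a linear
transformation of the vector of cell sums. With few cells, this vector is
approximately normal. With many small cells, its norm concentrates, because each
observation enters only one coordinate. These two facts give both of KR's
approximations, and indicate when their errors are small in relative terms.

\appendix

\section{Proofs of Results in Section~\ref{sec:results}}\label{app:proofs}

Replacing $X_i$ by $X_i/h$ multiplies the regressors by $H^{-1}$. Since
$He_1=e_1$, this leaves $\se$, $U$, $D$, $L$ and $s$ unchanged, so we take
$h=1$. The entries of $m_g$ and $Q$ are then at most one in absolute value. By
Assumption~\ref{ass}, $Q^{-1}$, $w_g$ and $\E(u_i^4\mid X_i=x_g)$ are uniformly
bounded. The letter $C$ denotes constants that do not depend on $N$ or $g$.

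\subsection{Auxiliary lemma}

\begin{lemma}\label{lem}
Under Assumption~\ref{ass},
\[
\se=\norm{DLU}+O_P(n^{-1/2}+\Delta)
\qquad\text{and}\qquad
\norm{LU-U}=O_P(\sqrt\rho).
\]
\end{lemma}

\begin{proof}
Let $\widetilde Q=n^{-1}\sum_iM_iM_i'$, $\widehat f=n^{-1}\sum_i\iota_i$ and
$S=n^{-1/2}\sum_iu_iM_i=\sum_gm_gU_g$. Their means are $Q$, $f=(f_g)_g$ and, by
\eqref{eq:normal}, zero. For i.i.d.\ vectors $\psi_i$ of any dimension,
$\E\norm{\sum_i(\psi_i-\E\psi_i)}^2\le N\E\norm{\psi_1}^2$. The right side is at
most $Cn$ when $\psi_i$ is $\operatorname{vec}(M_iM_i')$, $\iota_i$, $u_iM_i$ or
$u_i\iota_i$, since these vanish outside the window and $\norm{\iota_i}\le1$.
Hence
\begin{equation}\label{eq:lln}
\norm{\widetilde Q-Q}+\norm{\widehat f-f}=O_P(n^{-1/2}),\qquad
\norm S+\norm{U-\E U}=O_P(1).
\end{equation}
Thus $\widetilde Q$ is invertible with probability tending to one, and
$\widetilde Q^{-1}-Q^{-1}=O_P(n^{-1/2})$. Also $N_h/n-1=O_P(n^{-1/2})$, as this
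is the $(2,2)$ entry of $\widetilde Q-Q$. So
\[
\widehat D=\diag\{(N_h/n)^{1/2}e_1'\widetilde Q^{-1}m_g\}
\quad\text{satisfies}\quad \norm{\widehat D-D}=O_P(n^{-1/2}).
\]

With $\widehat U=n^{-1/2}\sum_i\widehat u_i\iota_i$, definition \eqref{eq:crv}
reads $\se=\norm{\widehat D\widehat U}$. Since
$\sqrt n(\widehat\theta-\theta_h)=\widetilde Q^{-1}S$,
\[
\widehat U_g=U_g-\widehat f_gm_g'\widetilde Q^{-1}S,
\qquad\text{while}\qquad
(LU)_g=U_g-f_gm_g'Q^{-1}S .
\]
By \eqref{eq:lln} and $\norm f^2\le\rho\le1$, it follows that
$\norm{\widehat U-LU}=O_P(n^{-1/2})$ and $\norm{LU-U}=O_P(\sqrt\rho)$. In
particular, $\norm{LU}\le\norm{\E U}+O_P(1)=\sqrt n\Delta+O_P(1)$. The triangle
inequality now gives
\[
\bigl|\se-\norm{DLU}\bigr|
\le\norm{\widehat D}\,\norm{\widehat U-LU}+\norm{\widehat D-D}\,\norm{LU}
=O_P(n^{-1/2}+\Delta).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:fixed}}

We use two textbook facts about random vectors of fixed dimension. The first is
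Lyapunov's theorem: a sum of independent centered vectors converges weakly to
$\mathcal N(0,\Sigma)$ if its covariance matrix tends to $\Sigma$ and the fourth
moments of the summands add up to $o(1)$ \citep[a case of Proposition 2.27
in][]{vdv98}. The second serves only to express weak convergence in the notation
$\stackrel d=$. The Prokhorov distance metrizes weak convergence, and two laws
at distance less than $\epsilon$ can be coupled so that the vectors differ by
more than $\epsilon$ with probability at most $\epsilon$ \citep[Sections 11.3
and 11.6]{dudley02}.

Take $a=1$ for part (a) and $a=t$ for part (b), and put
\[
Z=DL(U-\E U)/a,\qquad Z^*=DLB/a,\qquad\text{so that}\quad DLU-W=a(Z-Z^*).
\]
As $G_h$ is fixed, $DL$ and $V$ are bounded. The vectors $Z$ and $Z^*$ have the
same covariance matrix, which is bounded (for $a=t$, its trace is at most one).
Moreover, $Z$ is a sum of $N$ independent centered vectors whose fourth moments
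add up to at most $C/(na^4)\to0$. So $Z$ and $Z^*$ have the same weak limit
along every subsequence on which the covariance matrix converges, and the
Prokhorov distance between their laws tends to zero. Couple them so that
$Z-Z^*=o_P(1)$, and draw the sample and $B$ from their conditional laws given
$Z$ and $Z^*$, respectively. By Lemma~\ref{lem},
\[
\se=\norm W+o_P(a)+O_P(n^{-1/2}+\Delta).
\]
This proves (a). In case (b), the remainder is $o_P(t)$. The vectors $W/t$ are
normal with $\E\norm{W/t}^2=1$. They are therefore tight, and each weak limit
point is normal with the same second moment, and hence nonzero almost surely.
Thus $t/\norm W=O_P(1)$ and $\se=(1+o_P(1))\norm W$. Squaring gives
\eqref{eq:kr1}.\qed

\subsection{Proof of Theorem~\ref{th:many}}

Let $T=\norm{DU}^2=\sum_gw_g^2U_g^2$. Since $\Delta\le C\sqrt\rho$,
Lemma~\ref{lem} gives $\se=\sqrt T+O_P(n^{-1/2}+\sqrt\rho)$. By independence,
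\begin{equation}\label{eq:second}
\E U_g^2=n^{-1}\bigl\{N\pi_g(\sigma_g^2+\delta_g^2)+N(N-1)\pi_g^2\delta_g^2\bigr\}.
\end{equation}
As $N\pi_g=nf_g$ and $f_gw_g^2=e_1'Q^{-1}Q_gQ^{-1}e_1$, this shows that
$\E T=s^2$.

Let $U^{(i)}=U-n^{-1/2}u_i\iota_i$ and $T^{(i)}=\norm{DU^{(i)}}^2$, and let
$\E_i$ denote expectation given the first $i$ observations. The operators
$\E_i-\E_{i-1}$ are mutually orthogonal projections in $L^2$, and by
independence the $i$th maps $T^{(i)}$ to zero. This yields the Efron--Stein
inequality,
\[
\Var(T)=\sum_{i=1}^N\E\bigl[\{(\E_i-\E_{i-1})(T-T^{(i)})\}^2\bigr]
\le N\,\E\bigl[(T-T^{(1)})^2\bigr].
\]
The difference $T-T^{(1)}$ is zero if $X_1$ lies outside the window. If
$X_1=x_g$, it equals
\[
w_g^2\bigl(u_1^2/n+2u_1U_g^{(1)}/\sqrt n\bigr).
\]
Here $U_g^{(1)}$ is independent of the first observation. Its second moment is
\eqref{eq:second} with $N-1$ in place of $N$ and $n$ unchanged, and so is at
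most $\E U_g^2$. Therefore
\[
\Var(T)\le C\sum_gnf_gw_g^4\Bigl(\frac1{n^2}+\frac{\E U_g^2}{n}\Bigr)
\le C\Bigl(\frac1n+\rho s^2\Bigr).
\]
If $s>n^{-1/4}$, then $|\sqrt T-s|\le|T-s^2|/s$ gives
$\E[(\sqrt T-s)^2]\le C(n^{-1/2}+\rho)$. If $s\le n^{-1/4}$, the same bound
follows from $(\sqrt T-s)^2\le T+s^2$. Markov's inequality gives (a), and (b)
follows on dividing by $s$ and squaring.\qed

\section{The Nondegeneracy Conditions}\label{app:conditions}

\subsection{Separated support points}\label{app:separated}

Let Assumption~\ref{ass} hold, let $G_h$ be fixed, and let the distances between
the points $x_g/h$ be bounded away from zero. We show that
$\Delta=O(t/\sqrt n)$, so that the condition in Theorem~\ref{th:fixed}(b)
reduces to $n^{1/4}t\to\infty$.

Take $h=1$ and $v=(f_g\delta_g)_g$. Since $\Delta=\norm v$ and
$t\ge\norm{\E W}=\sqrt n\norm{Dv}$, it suffices to show that
$\norm v=O(\norm{Dv})$. If this fails, there is a subsequence along which
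$Dv/\norm v\to0$ while $v/\norm v$, $f$, $Q^{-1}$ and all $m_g$ converge. On
each side of the cutoff, $w_g$ is the value at $x_g$ of a polynomial of degree
at most $p$. Neither limiting polynomial is identically zero, because
$\sum_gf_gw_gm_g=e_1$ implies that $f_gw_g$ sums to $1$ on the right and to $-1$
on the left. The limit of $v/\norm v$ is supported on the zeros of these
polynomials, and hence on at most $p$ cells on each side, with distinct limiting
locations. By \eqref{eq:normal}, it is orthogonal on each side to all
polynomials of degree at most $p$. Lagrange interpolation shows that it is zero,
although it has norm one. This is a contradiction.

\subsection{A design with vanishing variance}\label{app:rare}

Let $p=0$ and $h=1$. Let $X_i$ be uniform on $2J$ points in the window, with
$J\ge2$ on each side. Independently of $X_i$, let $Y_i$ equal $\pm N^{1/4}$ with
probability $1/(2N)$ each, and zero otherwise. Then $n=N$, $\delta_g=0$,
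$\E Y_i^4=1$ and $\sigma_g^2=N^{-1/2}$. The matrix $Q$ is constant and
nonsingular, and $\Omega$ and $V$ tend to zero. The assumptions of KR's Theorem
1 thus hold for $J=2$, and those of their Theorem 2 for $J=N$.

Since $w_g=\pm2$, we have $s=2N^{-1/4}$ and $t=2(1-1/J)^{1/2}N^{-1/4}$, and
$\norm W>0$ almost surely. But with probability $(1-1/N)^N\to1/e$ all outcomes
are zero, and on this event the estimator \eqref{eq:crv} is zero. So
\eqref{eq:kr1} fails for $J=2$, and \eqref{eq:kr2} fails for $J=N$.

\subsection{A design with merging support points}\label{app:merge}

The next design shows that $\Delta$ cannot be removed from
Theorem~\ref{th:fixed}, even if $t$ is bounded away from zero. Let $p=1$ and
$h=3$. Let $X_i$ equal $1$ with probability $3/8$, and each of $-2$, $-1$,
$2-1/N$, $2+1/N$ and $3$ with probability $1/8$. Let
$Y_i=\mu(X_i)+\varepsilon_i$, where $\varepsilon_i$ is standard normal and
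independent of $X_i$, $\mu(2\pm1/N)=\pm1$, and $\mu$ is zero elsewhere. Then
$\theta_h=O(1/N)$ and $\delta_g=\mu(x_g)+O(1/N)$. The matrices $Q$, $\Omega$ and
$V$ have positive definite limits, and the assumptions of KR's Theorem 1 hold.

The moments $\E(X_i^k\ind{X_i\ge0})$ for $k=0,1,2$ are $3/4$, $5/4$ and
$5/2+O(N^{-2})$, so $w_g=8-4x_g+O(N^{-2})$ to the right of the cutoff. The
weights at the two merging points therefore tend to zero, and
$w_g\delta_g=O(1/N)$ for all $g$. Hence $W$ and $DLU$ converge weakly to the
same centered normal vector $W_\infty$, whose entries at the merging points are
zero. The diagonal entry of $DL$ at the point $1$ tends to $2/5$, so $t$ has a
finite positive limit. So does $\Delta$.

The bounds in the proof of Lemma~\ref{lem} give
\[
\widehat D\widehat U=DLU+(\widehat D-D)\E U+o_P(1).
\]
The second term is $o_P(1)$ except at the merging points, where
$\E U_g=\pm\sqrt N/8+o(1)$. Let $\nu_k$ be the sample fraction with $X_i=k$, and
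put $\zeta=\sqrt N(3\nu_3-\nu_1)$, which converges weakly to
$\mathcal N(0,3/2)$. At either merging point, the formula for the intercept of a
simple regression gives
\[
\sqrt N\,\widehat D_{gg}
=\frac{\sqrt N\sum_{j:x_j\ge0}\widehat f_jx_j(x_j-x_g)}{5/16+o_P(1)}
=\frac{16}{5}\zeta+o_P(1).
\]
It follows that $\se^2=\norm{DLU}^2+\frac8{25}\zeta^2+o_P(1)$. The pair
$(DLU,\zeta)$ is asymptotically normal, so $\se^2$ has a limiting distribution
with mean $\E\norm{W_\infty}^2+12/25$. This contradicts \eqref{eq:kr1}, under
which the limit would be the distribution of $\norm{W_\infty}^2$.

\begin{thebibliography}{99}

\bibitem[Abadie et~al.(2023)]{aaiw23}
\textsc{Abadie, A., S. Athey, G.~W. Imbens, and J.~M. Wooldridge} (2023): ``When
Should You Adjust Standard Errors for Clustering?'' \emph{Quarterly Journal of
Economics}, 138, 1--35.

\bibitem[Boucheron et~al.(2013)]{blm13}
\textsc{Boucheron, S., G. Lugosi, and P. Massart} (2013): \emph{Concentration
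Inequalities: A Nonasymptotic Theory of Independence}, Oxford University Press.

\bibitem[Ding et~al.(2026)]{dlzz26}
\textsc{Ding, P., L. Lei, Z. Zhang, and W. Zhou} (2026): ``Two Routes to
Validity: Nonstandard Standard Errors Are More Robust Than We Think,''
arXiv:2612.17969.

\bibitem[Dudley(2002)]{dudley02}
\textsc{Dudley, R.~M.} (2002): \emph{Real Analysis and Probability}, Cambridge
University Press.

\bibitem[Efron and Stein(1981)]{es81}
\textsc{Efron, B. and C. Stein} (1981): ``The Jackknife Estimate of Variance,''
\emph{Annals of Statistics}, 9, 586--596.

\bibitem[El~Karoui and K\"osters(2011)]{ek11}
\textsc{El~Karoui, N. and H. K\"osters} (2011): ``Geometric Sensitivity of Random
Matrix Results: Consequences for Shrinkage Estimators of Covariance and Related
Statistical Methods,'' arXiv:1105.1404.

\bibitem[Hansen and Lee(2019)]{hl19}
\textsc{Hansen, B.~E. and S. Lee} (2019): ``Asymptotic Theory for Clustered
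Samples,'' \emph{Journal of Econometrics}, 210, 268--290.

\bibitem[Hansen(2007)]{hansen07}
\textsc{Hansen, C.~B.} (2007): ``Asymptotic Properties of a Robust Variance
Matrix Estimator for Panel Data When $T$ Is Large,'' \emph{Journal of
Econometrics}, 141, 597--620.

\bibitem[Koles\'ar and Rothe(2018)]{kr18}
\textsc{Koles\'ar, M. and C. Rothe} (2018): ``Inference in Regression
Discontinuity Designs with a Discrete Running Variable,'' \emph{American
Economic Review}, 108, 2277--2304. Preprint arXiv:1606.04086.

\bibitem[Lee and Card(2008)]{lc08}
\textsc{Lee, D.~S. and D. Card} (2008): ``Regression Discontinuity Inference
with Specification Error,'' \emph{Journal of Econometrics}, 142, 655--674.

\bibitem[Liang and Zeger(1986)]{lz86}
\textsc{Liang, K.-Y. and S.~L. Zeger} (1986): ``Longitudinal Data Analysis Using
Generalized Linear Models,'' \emph{Biometrika}, 73, 13--22.

\bibitem[Noack et~al.(2026)]{nor26}
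\textsc{Noack, C., T. Olma, and C. Rothe} (2026): ``Inference in Regression
Discontinuity Designs with Clustered Data,'' arXiv:2603.18870.

\bibitem[Steele(1986)]{steele86}
\textsc{Steele, J.~M.} (1986): ``An Efron--Stein Inequality for Nonsymmetric
Statistics,'' \emph{Annals of Statistics}, 14, 753--758.

\bibitem[van~der Vaart(1998)]{vdv98}
\textsc{van~der Vaart, A.~W.} (1998): \emph{Asymptotic Statistics}, Cambridge
University Press.

\end{thebibliography}

\end{document}
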